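# $\ell_1$-Penalized Volatility Smoothing Attains the Bayes Error, up to a Constant Factor and a Parametric Term, over a Nonparametric Class of Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how much accuracy is lost when the Bayes smoother of a stochastic volatility model is replaced by an $\ell_1$-penalized likelihood fit to $T$ returns with Gaussian errors. We take the log-variance to be the sum of two independent processes. One is a random walk with arbitrary symmetric unimodal steps. The other is a linear process with Gaussian or Laplace shocks, under a monotonicity condition on its spectrum that allows autoregressive, long memory and rough volatility. With a penalty selected from the data, the mean relative error of the $\ell_1$ fit is at most a numerical constant times the sum of $T^{-1/2}$ and the error of the best smoother that knows the model. A leverage correlation $\rho$ in the linear process multiplies the constant by $(1-\rho^2)^{-1/2}$. We also find the order of that sum for every model of the class. Linear smoothers and $\ell_q$ penalties with $q>1$ can lose a power of $T$, however they are tuned.

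*Keywords*: $\ell_1$ penalty, stochastic volatility, Bayes risk, Lévy process, rough volatility, oracle inequality.

*JEL classification*: C11, C14, C22.

# 1 Introduction

Consider the returns $y_1,\dots,y_T$ of a financial asset, generated as

$$y_t=\sigma_t\epsilon_t,\qquad h_t=\log\sigma_t^2, \tag{1}$$

where the $\epsilon_t$ are i.i.d. standard Gaussian. We wish to recover the hidden path $h=(h_1,\dots,h_T)$. A stochastic volatility model gives $h$ a law, and the best estimate is then computed from the posterior distribution, usually by simulation (Jacquier, Polson and Rossi 1994). There is little agreement on that law. Candidates include a persistent autoregression (Taylor 1986), a long memory process (Breidt, Crato and de Lima 1998), a rough process (Gatheral, Jaisson and Rosenbaum 2018) and a succession of regimes (Starica and Granger 2005).

Neto, Sardy and Tseng (2009) replaced posterior integration by the minimization of a negative log-likelihood with an $\ell_1$ penalty on the volatility innovations. They argued that one penalty parameter can handle both gradual and abrupt changes. They supported this with a simulation and with stock index data, but gave no risk bound. Their proposal raises a natural question. How much worse is this single model-free fit than the Bayes smoother of the true model?

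The theory of total variation smoothing has mostly compared it with other benchmarks. In regression it is minimax over functions of bounded variation (Mammen and van de Geer 1997), and Dümbgen and Kovac (2009) extend the method to other likelihoods. For signals with $k$ well spaced pieces, its squared error is at most of order $(k/T)\log(eT/k)$ under ideal tuning (Guntuboyina, Lieu, Chatterjee and Sen 2020). Without spacing it can be polynomially larger (Fan and Guan 2018). Chatterjee (2024) obtains pointwise bounds. Such upper bounds and worst-case comparisons do not say how well one could do under a given law of $h$. On the Bayesian side, Nelson (1996) studies optimal volatility smoothing near a known diffusion limit, and Kamilov, Pad, Amini and Unser (2013) compare total variation numerically with the posterior mean for particular Lévy processes. We know of no earlier constant-factor comparison with the Bayes error that holds uniformly over a nonparametric class of laws.

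We prove such a comparison in mean relative error. The class consists of symmetric unimodal random walks, with no moment condition, plus linear processes satisfying a spectral monotonicity condition. It contains the Laplace autoregression of Neto, Sardy and Tseng for every persistence in $[0,1]$. Throughout the class,

$$\text{error of the }\ell_1\text{ fit}\ \le\ \frac{C}{\sqrt{1-\rho^2}}\left(\text{Bayes error}+T^{-1/2}\right),$$

where $C$ is a numerical constant and $\rho$ is the leverage correlation. To smooth volatility at the optimal order in this class, one need not decide between persistence, roughness and jumps.

Sections 2.1 and 2.2 define the estimator and its penalty. Section 2.3 defines the models, and Section 2.4 states the main theorem. Section 2.5 shows that several natural alternatives fail. Section 3 works out standard examples and Section 4 concludes. The proofs are in the appendix. The letters $c$ and $C$ denote positive numerical constants that may change from line to line.

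# 2 Smoothing the volatility

## 2.1 $\ell_1$ penalized likelihood estimator

For $\lambda\ge0$, let $\hat h^\lambda$ be the almost surely unique solution of

$$\min_{g\in\mathbb R^T}\ \sum_{t=1}^T\left(g_t+y_t^2e^{-g_t}\right)+\lambda\sum_{t=2}^T|g_t-g_{t-1}|. \tag{2}$$

This is problem (5) of Neto, Sardy and Tseng (2009) with Gaussian errors, exponential link and persistence one, written for the log-variance. We use persistence one in (2) whatever the true persistence may be.

We measure the error at one date by the relative error of the variance,

$$d(\tilde h_t,h_t)=\frac{|\tilde\sigma_t^2-\sigma_t^2|}{\max(\tilde\sigma_t^2,\sigma_t^2)}=1-e^{-|\tilde h_t-h_t|}.$$

It lies between $\frac12\min(|\tilde h_t-h_t|,1)$ and $\min(|\tilde h_t-h_t|,1)$. For $1\le p\le2$, put

$$\|x\|_p=\Big(\frac1T\sum_{t=1}^T|x_t|^p\Big)^{1/p},\qquad D_p(\tilde h,h)=\big\|(d(\tilde h_t,h_t))_{t\le T}\big\|_p .$$

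Each $D_p$ is a metric bounded by one, and $D_1$ is the mean relative error.

## 2.2 Selection of the smoothing parameter $\lambda$

Fix $p$ and let $\Lambda=\{1,2,4,\dots\}\cap[1,\sqrt T]$. Following the comparison principle of Goldenshluger and Lepski (2011), let $\hat\lambda$ be the smallest minimizer over $\Lambda$ of

$$\Gamma(\lambda)=\max_{\lambda'\in\Lambda,\ \lambda'\le\lambda}\Big(D_p(\hat h^\lambda,\hat h^{\lambda'})-\frac{144}{\lambda'}\Big)_++\frac{144}{\lambda}. \tag{3}$$

Our estimator is $\hat h=\hat h^{\hat\lambda}$. It requires $O(\log T)$ solutions of the convex problem (2) and no information about $h$. The number 144 comes from the proof and has not been calibrated for practical sample sizes.

The first result compares $\hat h$ with the best segmentation of the path.

**Theorem 1.** *Let $p=1$ and let $h\in\mathbb R^T$ in (1) be nonrandom. Write $k(g)$ for the number of constant pieces of $g$. Then*

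$$\mathbb E D_1(\hat h,h)\le C\inf_{g\in\mathbb R^T}\Big\{\|e^{h-g}-1\|_1+\sqrt{k(g)/T}\Big\}.$$

The bound has no logarithmic factor and no condition on the sizes or spacing of the changes. The choice of loss matters here, as the squared error lower bound of Fan and Guan (2018) for regression indicates.

## 2.3 A class of stochastic volatility models

Let

$$h_t=\mu+X_t+Z_t, \tag{4}$$

where $\mu\in\mathbb R$ and the two processes, either of which may vanish, satisfy the following conditions.

**(X)** $X_t=\eta_1+\dots+\eta_t$. The $\eta_t$ are i.i.d., independent of the errors and of the shocks in (Z), and have a symmetric unimodal law. An atom at zero is allowed.

**(Z)** $Z_t=\sum_{j\in\mathbb Z}\psi_{t,j}u_j$, where

$$u_j=\rho\,\epsilon_{j-1}+\sqrt{1-\rho^2}\,u_j',\qquad \psi_{t,j}=\frac1{2\pi}\int_{-\pi}^{\pi}(e^{it\omega}-\iota)e^{-ij\omega}\Psi(\omega)\,d\omega .$$

Here $|\rho|<1$, and the $u'_j$ are i.i.d. centered Gaussian or Laplace with variance one, independent of $(\epsilon_j)_{j\in\mathbb Z}$. The transfer function satisfies $\Psi(-\omega)=\overline{\Psi(\omega)}$. The spectrum $f=|\Psi|^2$ is finite on $(0,\pi]$, and on that interval

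$$f(\omega)\ \text{is nonincreasing and}\ \ \omega^2f(\omega)\ \text{is nondecreasing}. \tag{5}$$

Either $\iota=0$ and $f$ is integrable, so that $Z$ is stationary, or $\iota=1$, so that $Z$ has stationary increments and $Z_0=0$.

All these ingredients may depend on $T$. To each model we attach

$$r_X=\inf\{\delta>0:\ \mathbb E\min(\eta_1^2,\delta^2)\le\delta^4\},\qquad r_Z^2=\frac1\pi\int_0^\pi\min(f(\omega),1)\,d\omega, \tag{6}$$

and $r=\max(r_X,r_Z,T^{-1/2})$.

The function $\delta^{-4}\mathbb E\min(\eta_1^2,\delta^2)$ is continuous, nonincreasing and at most one at $\delta=1$. Hence $r\le1$. The inequality in (6) holds for every positive $\delta\ge r_X$, with equality at $r_X$ when $r_X>0$.

## 2.4 Comparison with the Bayes smoother

The Bayes error of a model is

$$B_p=\inf_{\tilde h}\mathbb E D_p(\tilde h,h).$$

The infimum is over all measurable functions of the returns. They may use the exact law of $h$, including $\mu$.

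**Theorem 2.** *For every $T\ge1$, every $p\in[1,2]$ and every model (1), (4) satisfying (X) and (Z),*

$$\mathbb E D_p(\hat h,h)\le C\,L_p\,r,\qquad L_p=\min\Big\{\frac1{2-p},\ \log\frac er\Big\}^{1/p}, \tag{7}$$

*and*

$$B_p+T^{-1/2}\ge c\sqrt{1-\rho^2}\;r . \tag{8}$$

*Consequently,*

$$\mathbb E D_p(\hat h,h)\le\frac{C\,L_p}{\sqrt{1-\rho^2}}\left(B_p+T^{-1/2}\right). \tag{9}$$

Note that $L_1=1$. For each $p<2$, the factor $L_p$ is bounded independently of $T$ and of the model, while $L_2=\sqrt{\log(e/r)}$. An additive term is needed in (9), because $B_p=0$ when the volatility is a known constant.

The theorem also describes the nonlinear smoothing problem itself. For $p<2$ and $|\rho|$ bounded away from one, $B_p+T^{-1/2}$ is of the exact order $r$.

For one fixed nondegenerate model, $r$ does not tend to zero with $T$. The content of (9) is its uniformity as $r$ becomes small, as it does when volatility moves slowly, changes rarely or is sampled finely.

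Finally, (9) extends to any mixture of these models with $|\rho|\le\rho_0<1$, with $\rho_0$ in place of $\rho$ and, for $p<2$, with $(2-p)^{-1/p}$ in place of $L_p$. Indeed, the Bayes error of a mixture is at least the average of the Bayes errors. Priors on the model parameters are therefore covered.

## 2.5 Other penalties and smoothers

Consider the following model of the class:

$$\mu=\rho=0,\quad Z=0,\quad \eta_t=0\text{ with probability }1-1/T\text{ and uniform on }[-3,3]\text{ otherwise}. \tag{10}$$

Here $r=T^{-1/2}$, so the rule (3) with $p=1$ gives $\mathbb E D_1(\hat h,h)\le CT^{-1/2}$. Let $\hat h^{\lambda,q}$ solve (2) with $|g_t-g_{t-1}|^q$ in the penalty.

**Theorem 3.** *In model (10), the following hold for all sufficiently large $T$.*

*(i) For each fixed $q>1$, there is $c_q>0$ such that $\mathbb E\inf_{\lambda\ge0}D_1(\hat h^{\lambda,q},h)\ge c_q\,T^{-q/(4q-2)}/\log T$.*

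*(ii) Every estimator $\tilde h$ that is affine in $(\log y_s^2)_{s\le T}$, with nonrandom coefficients, has $\mathbb E D_1(\tilde h,h)\ge c\,T^{-1/3}$.*

*(iii) $\mathbb E\inf_{0\le\lambda\le2\log T}D_1(\hat h^\lambda,h)\ge c/(\log T)^2$.*

*(iv) $\mathbb E\inf_{\lambda\ge0}D_2(\hat h^\lambda,h)\ge c\sqrt{(\log T)/T}$.*

Since $q/(4q-2)<1/2$ for $q>1$, part (i) shows that $\ell_1$ is the only convex power penalty with property (9) for $p=1$. Part (ii) covers the Kalman smoother of Harvey, Ruiz and Shephard (1994) with any nonrandom parameters.

Part (iii) covers the universal penalty of Neto, Sardy and Tseng (2009), which is asymptotic to $\log T$. That penalty can be far too small, which is why we use (3). Part (iv) shows that the logarithm in (7) at $p=2$ cannot be removed. Parts (iii) and (iv) have regression precedents in Fan and Guan (2018, Theorem 4.1) and Guntuboyina et al. (2020, Lemma 2.4).

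# 3 Applications

## 3.1 Persistent and rough volatility

An autoregression with persistence $\phi\in[0,1]$ and innovation variance $s^2\le1$ has

$$f(\omega)=\frac{s^2}{(1-\phi)^2+4\phi\sin^2(\omega/2)}.$$

This satisfies (5), because $\sin(\omega/2)/\omega$ is decreasing. From $\min(f,1)\asymp f/(1+f)$ we get $r_Z^2\asymp s^2/(s+1-\phi)$, uniformly in $s$ and $\phi$. Gaussian shocks give the log-normal model. Laplace shocks with $\rho=0$ give the model of Neto, Sardy and Tseng.

Condition (5) also holds for the long memory spectra $s^2(2\sin(\omega/2))^{-2d}$, $0\le d\le1$. It is preserved by sums and mixtures of spectra, so Gaussian multifactor models are included.

For $H<1/2$, the variogram $|n|^{2H}$ is proportional to $\int_0^\infty(1-e^{-a|n|})a^{-1-2H}da$. Fractional Brownian motion sampled at step $\Delta$ therefore has a mixture of autoregressive spectra, and its spectrum satisfies $f(\omega)\asymp\Delta^{2H}\omega^{-1-2H}$.

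## 3.2 Volatility with jumps

Every Gaussian scale mixture is symmetric and unimodal. Condition (X) thus covers Brownian motion run by any independent subordinator.

For a symmetric stable motion of index $a\in(0,2]$ sampled at step $\Delta$, we have $\mathbb E\min(\eta_1^2,\delta^2)\asymp\Delta\delta^{2-a}$ when $\delta\ge\Delta^{1/a}$. For Laplace motion, the conditional variance $G$ of $\eta_1$ is Gamma with shape $\Delta$, and

$$\mathbb E\min(\eta_1^2/\delta^2,1)\asymp1-\mathbb Ee^{-G/\delta^2}=1-(1+\delta^{-2})^{-\Delta}.$$

Table 1 collects the resulting orders. One estimator attains all of them in mean relative error, up to the term $T^{-1/2}$. When both $X$ and $Z$ are present, the larger order applies.

Table 1: Order of $\max(r_X,r_Z)$. The last three rows are for $\Delta\to0$, with constants that may depend on $H$ or $a$.

| Log-variance | Order |
|---|---|
| Autoregression with persistence $\phi$ and innovation variance $s^2$ | $s/\sqrt{s+1-\phi}$ |
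| Standard Gaussian jumps with probability $\pi_0$ per date | $\sqrt{\pi_0}$ |
| Fractional Brownian motion, $H\le1/2$ | $\Delta^{H/(2H+1)}$ |
| Symmetric stable motion of index $a$ | $\Delta^{1/(2+a)}$ |
| Laplace motion | $\sqrt{\Delta\log(1/\Delta)}$ |

# 4 Conclusion

Within the class (X)–(Z), with leverage bounded away from $\pm1$, knowing the model improves on the $\ell_1$ fit by at most a constant factor and a parametric term in mean relative error. Neither linear smoothing nor any other convex power penalty has this property. The constants we obtain are large, and sharp ones would be useful in practice. Our results concern smoothing with Gaussian errors. Forecasting and asymmetric jump laws are not covered.

# APPENDIX

For a vector $x$ and a set $K$ of dates, write $x(K)=\sum_{t\in K}x_t$. Intervals are intervals of integers. Put $\zeta_t=\epsilon_t^2-1$.

## A A pathwise error bound

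Define

$$N_\lambda=\min\{\|\nu\|_2:\ |\zeta(K)-\nu(K)|\le\lambda\text{ for every interval }K\subset[1,T]\}.$$

Take any partition of $[1,T]$ into intervals and any $g$ that is constant on each of them. For $t$ in the piece $I=[a,b]$, set

$$\alpha_t=(1+\epsilon_t^2)|e^{h_t-g_t}-1|,\qquad \beta_t=\max_{t\le s\le b}\frac{|\zeta([a,s])|}{s-a+1}+\max_{a\le s\le t}\frac{|\zeta([s,b])|}{b-s+1},\qquad\gamma_t=\frac1{|I|}.$$

Let $R(\lambda)=\|\alpha\|_p+\|\beta\|_p+\lambda\|\gamma\|_p$.

**Lemma 1.** *If all $y_t\ne0$, then $D_p(\hat h^\lambda,h)\le3N_\lambda+6R(\lambda)$ for all $\lambda>0$ and $1\le p\le2$.*

The proof sums the optimality conditions over excursions of the fit, with the same three boundary cases as in Chatterjee (2024). We then integrate over levels. This avoids maximal functions, which are unbounded at $p=1$.

*Proof.* The optimality conditions for (2) provide $w_0,\dots,w_T\in[-\lambda,\lambda]$, with $w_0=w_T=0$, such that

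$$w_t-w_{t-1}=1-y_t^2e^{-\hat h^\lambda_t},\qquad w_t=\lambda\,\mathrm{sign}(\hat h^\lambda_{t+1}-\hat h^\lambda_t)\ \text{ if }\hat h^\lambda_{t+1}\ne\hat h^\lambda_t. \tag{11}$$

Let $\nu$ attain $N_\lambda$, and put

$$x=\hat h^\lambda-g,\qquad F_t=1-e^{-|x_t|},\qquad z_t=y_t^2e^{-g_t},\qquad \xi_t=z_t-1,$$

$$M_t=|\nu_t|+\epsilon_t^2|e^{h_t-g_t}-1|+\beta_t+2\lambda\gamma_t .$$

Let $K$ be a subinterval of a piece $I$, sharing $j\in\{0,1,2\}$ of its two ends with $I$. Since $\xi_t=\zeta_t+\epsilon_t^2(e^{h_t-g_t}-1)$,

$$|\xi(K)|\le\begin{cases}M(K)+\lambda,&j=0,\\ M(K),&j=1,\\ M(K)-2\lambda,&j=2.\end{cases} \tag{12}$$

The first case uses the definition of $\nu$. The other two use $\beta_t\ge|\zeta(K)|/|K|$ for $t\in K$, and the last also uses $\gamma(I)=1$.

Fix $v\in[0,1)$ and a sign $\varsigma=\pm1$. Call $K$ an excursion if it is a maximal subinterval of a piece $I$ on which $\varsigma x_t>0$ and $F_t>v$. At an end of $K$ not shared with $I$, the fit jumps, and (11) fixes the value of $w$. Summing (11) over $K$ gives

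$$\varsigma\sum_{t\in K}(z_te^{-x_t}-1)\ge2\lambda(1-j).$$

On $K$ we have $\varsigma(1-e^{-x_t})\ge F_t$. Therefore

$$0\le\sum_{t\in K}z_tF_t\le\varsigma\,\xi(K)-2\lambda(1-j).$$

By (12), the right side is at most $M(K)$. When $j=0$ it is at most $M(K)-\lambda$, so that $\lambda\le M(K)$. Hence $|\xi(K)|\le2M(K)$ in all three cases.

The set $A_v=\{t:F_t>v\}$ is a disjoint union of excursions. For every $v\in[0,1)$ we thus have

$$\sum_{t\in A_v}z_tF_t\le M(A_v),\qquad|\xi(A_v)|\le2M(A_v).$$

The sum $\sum_{A_v}\xi_tF_t$ equals $\int_0^1\xi(A_{\max(v,v')})\,dv'$, so its absolute value is at most $2M(A_v)$. Since $z_t-\xi_t=1$, we obtain

$$F(A_v)\le3M(A_v).$$

For $p=1$, take $v=0$. For $p>1$, integrate against $(p-1)v^{p-2}dv$ to get $\sum F_t^p\le3\sum M_tF_t^{p-1}$, and apply Hölder's inequality. In both cases $\|F\|_p\le3\|M\|_p$. The lemma follows from $\|\nu\|_p\le N_\lambda$ and $d(g_t,h_t)\le|e^{h_t-g_t}-1|$. ∎

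## B Analysis of the selection rule

The next lemma is a finite sample analogue, for chi-square increments, of the taut string energy asymptotics of Lifshits and Setterqvist (2015).

**Lemma 2.** *For every $\lambda>0$, $\mathbb EN_\lambda^2\le500/\lambda^2$ and $\mathrm{Var}(N_\lambda)\le16/T$.*

*Proof.* The vectors $(w_t-w_{t-1})_{t\le T}$ with $|w_0|,\dots,|w_T|\le\lambda/2$ have all interval sums bounded by $\lambda$ in absolute value. They form a compact convex set with support function $\frac\lambda2V(v)$, where

$$V(v)=|v_1|+\sum_{t=2}^T|v_t-v_{t-1}|+|v_T|.$$

The dual formula for the squared distance to this set gives

$$TN_\lambda^2\le\max_{v\in\mathbb R^T}\Big\{2\sum\zeta_tv_t-\sum v_t^2-\lambda V(v)\Big\}.$$

Let $n(A)$ be the number of maximal intervals of a set $A$. Writing each term as an integral over the level sets $\{t:\pm v_t>x\}$, we find

$$TN_\lambda^2\le2\int_0^\infty(G_+(x)+G_-(x))\,dx,\qquad G_\pm(x)=\max_A\{\pm\zeta(A)-x|A|-\lambda n(A)\}.$$

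We use the elementary bound $\log\mathbb Ee^{\pm\theta\zeta_t}\le\theta^2/(1-2\theta)$ for $0\le\theta<1/2$.

First let $0<x\le1$ and $\theta=x/3$, so that $\mathbb Ee^{\theta(\pm\zeta_t-x)}\le1$. Set $Q_0=0$ and $Q_t'=Q_{t-1}\pm\zeta_t-x$. Let $Q_t$ be the projection of $Q'_t$ on $[0,\lambda]$, and let $O_t=(Q'_t-\lambda)_+$. Then $\pm\zeta_t-x\le Q_t-Q_{t-1}+O_t$. Summing over each maximal interval of $A$ shows that $G_\pm(x)\le\sum_tO_t$.

The function $\Phi(q)=e^{\theta q}-1-\theta q$ is convex, nonnegative and zero at zero. It satisfies

$$\Phi(Q_t)+\Phi'(\lambda)O_t\le\Phi(Q_t'),\qquad\mathbb E\Phi(Q_t')\le\mathbb E\Phi(Q_{t-1})+\theta x.$$

Summing over $t$ gives $\mathbb EG_\pm(x)\le Tx/(e^{\lambda x/3}-1)$. The integral of this bound is at most $3\pi^2T/(2\lambda^2)\le15T/\lambda^2$.

For $x>1$, use $G_\pm(x)\le\sum_K(\pm\zeta(K)-x|K|-\lambda)_+$, where $K$ ranges over intervals, together with $a_+\le(4/e)e^{a/4}$. This gives

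$$\int_1^\infty\mathbb EG_\pm(x)\,dx\le\frac{4T}{e}e^{-\lambda/4}\sum_{n\ge1}\int_1^\infty e^{-n(x/4-1/8)}dx=\frac{16T}{e}e^{-\lambda/4}\log\frac1{1-e^{-1/8}}.$$

Since $\lambda^2e^{-\lambda/4}\le64/e^2$, the last expression is at most $110T/\lambda^2$. The first claim follows from $4(15+110)=500$.

For the variance, $\sqrt TN_\lambda$ is a Euclidean distance to a fixed set, so it is a 1-Lipschitz function of $(\epsilon_t^2)_t$. The $\chi_1^2$ law has hazard rate at least $1/2$, so it is a 2-Lipschitz image of the standard exponential law. Products of standard exponential laws satisfy $\mathrm{Var}\,\varphi\le4\mathbb E|\nabla\varphi|^2$ (see Bobkov and Ledoux 1997). Hence $\mathrm{Var}(\sqrt TN_\lambda)\le16$. ∎

Let $W=\max_{\lambda\in\Lambda}(N_\lambda-24/\lambda)_+$. We have $\mathbb EN_\lambda\le23/\lambda$, and $(a-1/\lambda)_+\le\lambda a^2/4$ for all real $a$. Taking $a=N_\lambda-\mathbb EN_\lambda$ yields

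$$\mathbb EW\le\sum_{\lambda\in\Lambda}\frac{4\lambda}T\le\frac8{\sqrt T}. \tag{13}$$

Fix $\lambda\in\Lambda$ and put $E=3W+6R(\lambda)$. Since $R$ is nondecreasing, Lemma 1 gives $D_p(\hat h^{\lambda'},h)\le72/\lambda'+E$ for all $\lambda'\le\lambda$ in $\Lambda$. Thus $\Gamma(\lambda)\le2E+144/\lambda$. By (3),

$$D_p(\hat h,\hat h^\lambda)\le\Gamma(\hat\lambda)+\Gamma(\lambda)\le2\Gamma(\lambda).$$

The triangle inequality now gives

$$D_p(\hat h,h)\le\frac{360}\lambda+15W+30\big(\|\alpha\|_p+\|\beta\|_p+\lambda\|\gamma\|_p\big). \tag{14}$$

This holds pathwise, so the partition and $g$ may be random.

Averages of the $\zeta_t$ form a reverse martingale, and Doob's inequality gives $\mathbb E\sup_{n\ge j}(\zeta([1,n])/n)^2\le8/j$. For a partition independent of the errors, Jensen's inequality then gives

$$\mathbb E\|\beta\|_p\le6\Big(\frac1T\,\mathbb E\sum_I\sum_{j\le|I|}j^{-p/2}\Big)^{1/p}. \tag{15}$$

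*Proof of Theorem 1.* Use the partition into the $k=k(g)$ constant pieces of $g$. Then $\mathbb E\|\alpha\|_1=2\|e^{h-g}-1\|_1$ and $\|\gamma\|_1=k/T$. By (15),

$$\mathbb E\|\beta\|_1\le12T^{-1}\sum_I\sqrt{|I|}\le12\sqrt{k/T}.$$

Apply (13) and (14) with $\lambda\in\Lambda$ within a factor two of $\sqrt{T/k}$. ∎

## C Proof of the upper bound (7)

Since $D_p\le1\le L_p$, we may assume $r\le1/200$. Let $m=\lfloor r^{-2}\rfloor\le T$, and put

$$S=\frac1m\sum_{j=1}^m(j/m)^{-p/2}\le\min\Big\{\frac2{2-p},\,1+\log m\Big\}\le2L_p^p.$$

**The partition.** Let $\ell=\min(m,\inf\{j\ge1:|X_j|>r\})$. Truncate the steps at $r$. They remain centered by symmetry, so Kolmogorov's inequality and (6) give, for $j<m$,

$$\mathbb P(\ell\le j)\le j\,\mathbb P(|\eta_1|>r)+jr^{-2}\mathbb E\big[\eta_1^2\mathbf 1_{|\eta_1|\le r}\big]\le jr^2\le j/m.$$

Thus $\ell$ is stochastically at least uniform on $\{1,\dots,m\}$. As $p-1\le p/2$,

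$$\mathbb E\ell\ge m/2,\qquad\mathbb E\ell^{1-p}\le m^{1-p}S.$$

Extend the walk beyond $T$. Set $\tau_1=1$ and $\tau_{i+1}=\tau_i+\ell_i$, where

$$\ell_i=\min\big(m,\inf\{j\ge1:|X_{\tau_i+j}-X_{\tau_i}|>r\}\big).$$

The $\ell_i$ are i.i.d. copies of $\ell$. Define $\ell'$ in the same way from the reversed walk $X_{T-j}-X_T$. It also has the law of $\ell$.

Let $n$ be the last index with $\tau_n\le T-\ell'+1$. Our pieces are $[\tau_i,\tau_{i+1})$ for $i<n$, and $[\tau_n,T]$. The last piece has length between $\ell'$ and $2m$. It is covered by the overlapping intervals $[\tau_n,\tau_{n+1})$ and $(T-\ell',T]$. So on every piece, $X$ stays within $3r$ of its initial value. The partition depends only on $X$.

**The terms $\beta$ and $\gamma$.** Let $n'\ge n$ count the indices with $\tau_i\le T$. The event $\{\tau_i\le T\}$ is independent of $\ell_i$. Wald's identity gives $\mathbb En'\,\mathbb E\ell\le T+m$, so $\mathbb En'\le4T/m$. It also gives

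$$\mathbb E\|\gamma\|_p^p=\frac1T\mathbb E\sum_I|I|^{1-p}\le\frac{\mathbb En'+1}T\,\mathbb E\ell^{1-p}\le5Sm^{-p}.$$

For (15), use $\sum_{j\le2m}j^{-p/2}\le2m^{1-p/2}S$. We obtain

$$\mathbb E\|\gamma\|_p\le CL_pr^2,\qquad\mathbb E\|\beta\|_p\le CL_pr.$$

**The term $\alpha$.** On a piece with first date $a$, take $g_t=h_a$. Put $\omega_1=2\pi r^2$. Since $f$ is nonincreasing, $\omega_1\min(f(\omega_1),1)\le\pi r_Z^2\le\pi r^2$, and so $f(\omega_1)\le1/2$. By (5),

$$\int_{\omega_1}^\pi f\le\pi r^2,\qquad\int_0^{\omega_1}\omega^2f\le\omega_1^3/2.$$

For $|t-a|\le2m$, Parseval's identity therefore gives

$$\sum_j(\psi_{t,j}-\psi_{a,j})^2\le\frac1\pi\int_0^\pi\min(4,4m^2\omega^2)f(\omega)\,d\omega\le(4+16\pi^2)r^2\le(13r)^2.$$

The $u_j$ are i.i.d., independent of $X$, and satisfy $\mathbb Ee^{\theta u_j}\le e^{\theta^2}$ for $|\theta|\le1$. Conditioning on $X$, we get $\mathbb E\exp\{|h_t-g_t|/(13r)\}\le C$.

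For $r\le1/200$ and all real $x$, we have $|e^x-1|^4\le x^4e^{4|x|}\le Cr^4e^{|x|/(13r)}$. Hence $\mathbb E|e^{h_t-g_t}-1|^4\le Cr^4$. The Cauchy–Schwarz inequality, which needs no independence between $Z$ and the errors, gives $\mathbb E\alpha_t^2\le Cr^2$. Thus $\mathbb E\|\alpha\|_p\le Cr$.

Inserting these bounds and (13) in (14), with $\lambda\in\Lambda$ within a factor two of $1/r$, proves (7). ∎

## D Proof of the lower bound (8)

Since $B_p\ge B_1$, it suffices to treat $p=1$. We may assume $r\ge4T^{-1/2}$, which forces $T\ge16$. Put $\kappa=\sqrt{1-\rho^2}$. We show that, for every estimator $\tilde h$ and every date $t\in[T/2,3T/4]$,

$$\mathbb P\big(|\tilde h_t-h_t|\ge\kappa r/40\big)\ge1/576. \tag{16}$$

Summing over these dates gives (8). The argument is a shift comparison in the manner of Ziv and Zakai (1969).

**A perturbation that preserves the returns.** Replace $\eta$ by $\eta+b'$ and $u$ by $u+b$, where $b'$ and $b$ are nonrandom and square summable. This changes $h_s$ by a nonrandom amount $a_s$ for $1\le s\le T$. Set $a_s=0$ at other dates, and replace $\epsilon_s$ by $\epsilon_se^{-a_s/2}$. The returns are unchanged. Suppose that

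$$\sum_sa_s^2+\sum_jb_j^2\le\frac{\kappa^2}{16},\qquad\mathrm{TV}(\eta+b',\eta)\le\frac14, \tag{17}$$

where TV is the total variation distance between laws.

In the independent coordinates $(\epsilon,u')$, the perturbation rescales $\epsilon_j$ and shifts $u'_{j+1}$ by

$$\kappa^{-1}\{b_{j+1}+\rho\epsilon_j(1-e^{-a_j/2})\}.$$

The rescaling has Kullback–Leibler divergence $(e^{-a_j}-1+a_j)/2\le a_j^2/2$ from the original law. A shift by $x$ of a unit variance Gaussian or Laplace law has divergence at most $x^2$. By the chain rule, the total divergence is at most $2\kappa^{-2}(\sum a_s^2+\sum b_j^2)\le1/8$. By Pinsker's inequality and (17), the perturbation moves the joint law of $(\eta,u,\epsilon)$ by at most $1/2$ in total variation.

An outcome and its perturbation give the same $\tilde h_t$. They cannot both lie in the event $\mathcal E=\{|\tilde h_t-h_t|<|a_t|/2\}$. Hence $2\mathbb P(\mathcal E)-1/2\le1$, and (17) implies

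$$\mathbb P\big(|\tilde h_t-h_t|\ge|a_t|/2\big)\ge1/4. \tag{18}$$

**Case $r=r_Z$.** By (5), $f>0$ on $(0,\pi]$. Let

$$k(n)=\frac1\pi\int_0^\pi\min(f,1)\cos(n\omega)\,d\omega.$$

Then $k(0)=r^2$ and $\sum_{n\in\mathbb Z}k(n)^2\le r^2$. Since $f$ is nonincreasing, the second mean value theorem gives $|k(t)|\le1/(\pi t)\le1/T\le r^2/16$.

Take $\theta=\kappa/8$ and $b'=0$. Define the real sequence $b$ by

$$\sum_jb_je^{-ij\omega}=\frac\theta r\,e^{-it\omega}\,\frac{\min(f(\omega),1)}{\Psi(\omega)}.$$

Parseval's identity gives $\sum b_j^2\le\theta^2$ and $a_s=(\theta/r)\{k(s-t)-\iota k(t)\}$ for $1\le s\le T$. Therefore

$$\sum a_s^2\le2\theta^2r^{-2}(r^2+1/T)\le3\theta^2,\qquad a_t\ge\theta r/2.$$

So (17) holds, and (18) gives (16).

**Case $r=r_X$.** The law of $\eta_s$ may have an atom or infinite Fisher information, so we first extract a smooth component.

By Khinchine's theorem (Dharmadhikari and Joag-Dev 1988), a symmetric unimodal variable can be written $\eta_s=R_sU_s$, where $R_s\ge0$ is independent of $U_s$ and $U_s$ is uniform on $[-1,1]$. The uniform density is the average of the densities $\cos^2(\pi x/2)$ and $\sin^2(\pi x/2)$ on $[-1,1]$. The first is familiar from the van Trees inequality (Gill and Levit 1995). Draw $U_s$ from the first or the second according to whether an independent fair coin $J_s$ equals 1 or 0.

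Let $m=\lceil r^{-2}\rceil$, so that $m\le2r^{-2}\le T/8$. Put

$$q_s=J_s\min(R_s^2/r^2,1),\qquad S_-=q((t-m,t]),\qquad S_+=q((t,t+m]).$$

The $q_s$ are i.i.d. in $[0,1]$. Equality in (6) and $|\eta_s|\le R_s$ give $\mathbb Eq_s\ge r^2/2$. Thus $\mathbb ES_\pm\ge1/2$ and

$$\mathbb ES_\pm^2\le(\mathbb ES_\pm)^2+\mathbb ES_\pm\le3(\mathbb ES_\pm)^2.$$

By the Paley–Zygmund inequality and independence, both sums are at least $1/4$ with probability at least $1/144$.

Condition on all the $(R_s,J_s)$, with values in this event. Take $\theta=\kappa/20$, $b=0$ and

$$b'_s=\begin{cases}\theta rq_s/S_-,&t-m<s\le t,\\-\theta rq_s/S_+,&t<s\le t+m,\\0,&\text{otherwise}.\end{cases}$$

Then $a_t=\theta r$ and $\sum a_s^2\le2m\theta^2r^2\le4\theta^2\le\kappa^2/16$.

We measure the shift of $\eta$ by the squared Hellinger distance $\int(\sqrt{dP}-\sqrt{dQ})^2$, which is subadditive over products and at least $\mathrm{TV}^2$. The function $\cos(\pi x/2)\mathbf 1_{|x|\le1}$ is absolutely continuous, and its derivative has squared $L^2$ norm $\pi^2/4$. A shift of the cosine-squared density by $x$ therefore costs at most $\pi^2x^2/4$. Only coordinates with $q_s>0$ are shifted, and they satisfy $r^2q_s^2/R_s^2\le q_s$. Conditionally,

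$$\mathrm{TV}(\eta+b',\eta)^2\le\frac{\pi^2}4\sum_{q_s>0}\frac{(b_s')^2}{R_s^2}\le\frac{\pi^2\theta^2}4\Big(\frac1{S_-}+\frac1{S_+}\Big)\le2\pi^2\theta^2\le\frac1{16}.$$

Thus (17) and (18) hold conditionally, and (16) follows. This completes the proof of Theorem 2. ∎

## E Proof of Theorem 3

**Part (ii).** Fix $t\in[T/3,2T/3]$ and write $\tilde h_t=k_0+\sum_{s=1}^Tk_s\log y_s^2$. Let $v=(\sum_{s\ge1}k_s^2)^{1/2}$.

Suppose $v\ge T^{-1/3}$. The variable $\sum k_s\log\epsilon_s^2$ is independent of $h$ and log-concave, with variance at least $v^2$. A log-concave density is bounded by the reciprocal of its standard deviation (Lovász and Vempala 2007). Hence $|\tilde h_t-h_t|\ge v/4$ with probability at least $1/2$.

Suppose $v<T^{-1/3}$. The coefficient of $\eta_s$ in $\tilde h_t-h_t$ is $c_s=\sum_{i\ge s}k_i-\mathbf 1_{s\le t}$. For $0\le j<n=\lfloor T^{2/3}/8\rfloor$,

$$c_{t+1+j}-c_{t-j}\ge1-v\sqrt{2n}\ge1/2.$$

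So at least $n$ dates have $|c_s|\ge1/4$. With probability at least $cT^{-1/3}$, one of them carries a jump. Given such a set of jump dates, the error has density at most $2/3$, and exceeds $1/2$ in absolute value with probability at least $1/3$.

In both cases $\mathbb Ed(\tilde h_t,h_t)\ge cT^{-1/3}$, which proves (ii).

**Setting for the other parts.** With probability bounded away from zero, the path is $h_t=a\mathbf 1_{t>\tau}$ with $2\le a\le3$ and $T/3\le\tau\le2T/3$. Condition on such a path. For $q\ge1$ and $\lambda\ge0$, let

$$x=\hat h^{\lambda,q}-h,\qquad F_t=1-e^{-|x_t|},\qquad\delta_t=\hat h^{\lambda,q}_{t+1}-\hat h^{\lambda,q}_t.$$

The first equation in (11) still holds, with $w_t=q\lambda|\delta_t|^{q-1}\mathrm{sign}(\delta_t)$ when $q>1$. Since $e^{-x_t}\ge1-F_t$,

$$w_t-w_{t-1}\le\min(1,\ \epsilon_t^2F_t-\zeta_t). \tag{19}$$

Call $t$ *accurate* if $|x_t|\le1/2$. Every other date has $F_t>1/3$.

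For each $n$, cut $[1,T/3]$ into disjoint triples of consecutive blocks of length $n$, discarding any remainder. Call a triple *good* if $\zeta((s,t])\ge\sqrt n$ for all $s$ in its first block and $t$ in its third. The probability of this is positive for each $n$, and is bounded below as $n\to\infty$ by Donsker's theorem.

By Hoeffding's inequality and a union bound, with probability tending to one there are at least $cT/n$ good triples for every $n\le T/(\log T)^2$. Also, $\max_t\epsilon_t^2\le3\log T$ with probability tending to one. We work on these events, which do not depend on $\lambda$, and claim that

$$D_1(\hat h^{\lambda,q},h)\ge\frac c{\sqrt n\log T}\qquad\text{if}\quad\max\{4,(4q\lambda)^{2/(3q-2)}\}<n\le\frac T{(\log T)^2}. \tag{20}$$

It suffices to show that the sum of $F$ over each good triple exceeds $\sqrt n/(6\log T)$. Otherwise, (19) gives $w_s-w_t\ge\sqrt n/2$ for all $s$ in the first block and $t$ in the third. On one of these blocks, $w$ then has constant sign and $|w|\ge\sqrt n/4$.

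This is impossible if $q=1$ or $\lambda=0$. In the remaining case, $x$ is monotone on that block with increments at least $n^{-3/2}$ in absolute value. At least half of its dates then have $|x_t|\ge n^{-1/2}/8$. The sum of $F$ is thus at least $\sqrt n/32$, a contradiction for large $T$. This proves (20).

**Part (iii).** Apply (20) with $q=1$ and $n=\lceil65(\log T)^2\rceil$.

**Part (i).** Let $\ell_0=T^{(3q-2)/(4q-2)}$. If $\sum F_t>\ell_0$, the required bound holds. Otherwise, every run of $k=\lceil3\ell_0\rceil+1$ dates contains an accurate one.

The fit rises by at least one between accurate dates on the two sides of $\tau$. Hence $\delta_{t_0}\ge1/(2k)$ for some $t_0$ with $|t_0-\tau|\le k$.

Suppose $w_{t_0}\ge2Ak$, where $A$ is an integer depending only on $q$. Since $k=o(T)$, the interval $[t_0-Ak,t_0]$ lies in the sample. By (19), $w\ge w_{t_0}/2$ on it, so $\delta_t\ge2^{-1/(q-1)}/(2k)$ there. The interval contains two accurate dates at least $(A-2)k$ apart. Between accurate dates the fit rises by at most $a+1\le4$, which is a contradiction for large $A$.

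Thus $\lambda(2k)^{1-q}\le w_{t_0}<2Ak$, and $\lambda\le C_q\ell_0^q$. We may apply (20) with $n=\lceil C_q'T^{q/(2q-1)}\rceil$, because $q/(2q-1)<1$. This proves (i).

**Part (iv).** Let $q=1$. We may assume $\sum F_t^2\le\log T$. Then at most $9\log T$ dates are inaccurate, so $\delta_{t_0}>0$ for some $t_0$ with $|t_0-\tau|\le10\log T$. Thus $w_{t_0}=\lambda\ge w_s$ for every $s$.

Let $K_j=(\tau-j,\tau]$ for $\sqrt T\le j\le T/3$. Sum (19) over $(\tau-j,t_0]$ and replace $t_0$ by $\tau$. This gives

$$\sum_{t\in K_j}\epsilon_t^2F_t\ge\zeta(K_j)-30(\log T)^2.$$

By the strong law of large numbers, with probability tending to one, $\sum_{K_j}\epsilon_t^6\le16j$ for all these $j$. Whenever $\zeta(K_j)\ge\sqrt j$, Hölder's inequality then gives $(j^{-1}\sum_{K_j}F_t^{3/2})^{4/3}\ge c/j$. By Hardy's inequality with exponent $4/3$,

$$\sum_tF_t^2\ge cY,\qquad Y=\sum_{\sqrt T\le j\le T/3}\frac1j\,\mathbf 1\{\zeta(K_j)\ge\sqrt j\}.$$

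The variable $Y$ does not depend on $\lambda$ and is at most $\log T$. The central limit theorem gives $\mathbb EY\ge c\log T$. Hence $Y\ge(c/2)\log T$ with probability bounded away from zero, which proves (iv). ∎

# References

Bobkov, S., and Ledoux, M. (1997), "Poincaré's inequalities and Talagrand's concentration phenomenon for the exponential distribution," *Probability Theory and Related Fields,* 107, 383–400.

Breidt, F. J., Crato, N., and de Lima, P. (1998), "The detection and estimation of long memory in stochastic volatility," *Journal of Econometrics,* 83, 325–348.

Chatterjee, S. (2024), "Minmax trend filtering: Generalizations of total variation denoising via a local minmax/maxmin formula," arXiv:2410.03041.

Dharmadhikari, S., and Joag-Dev, K. (1988), *Unimodality, Convexity, and Applications,* Academic Press.

Dümbgen, L., and Kovac, A. (2009), "Extensions of smoothing via taut strings," *Electronic Journal of Statistics,* 3, 41–75.

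Fan, Z., and Guan, L. (2018), "Approximate $\ell_0$-penalized estimation of piecewise-constant signals on graphs," *Annals of Statistics,* 46, 3217–3245.

Gatheral, J., Jaisson, T., and Rosenbaum, M. (2018), "Volatility is rough," *Quantitative Finance,* 18, 933–949.

Gill, R. D., and Levit, B. Y. (1995), "Applications of the van Trees inequality: A Bayesian Cramér–Rao bound," *Bernoulli,* 1, 59–79.

Goldenshluger, A., and Lepski, O. (2011), "Bandwidth selection in kernel density estimation: Oracle inequalities and adaptive minimax optimality," *Annals of Statistics,* 39, 1608–1632.

Guntuboyina, A., Lieu, D., Chatterjee, S., and Sen, B. (2020), "Adaptive risk bounds in univariate total variation denoising and trend filtering," *Annals of Statistics,* 48, 205–229.

Harvey, A. C., Ruiz, E., and Shephard, N. (1994), "Multivariate stochastic variance models," *Review of Economic Studies,* 61, 247–264.

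Jacquier, E., Polson, N. G., and Rossi, P. E. (1994), "Bayesian analysis of stochastic volatility models," *Journal of Business and Economic Statistics,* 12, 371–389.

Kamilov, U. S., Pad, P., Amini, A., and Unser, M. (2013), "MMSE estimation of sparse Lévy processes," *IEEE Transactions on Signal Processing,* 61, 137–147.

Lifshits, M., and Setterqvist, E. (2015), "Energy of taut strings accompanying Wiener process," *Stochastic Processes and their Applications,* 125, 401–427.

Lovász, L., and Vempala, S. (2007), "The geometry of logconcave functions and sampling algorithms," *Random Structures and Algorithms,* 30, 307–358.

Mammen, E., and van de Geer, S. (1997), "Locally adaptive regression splines," *Annals of Statistics,* 25, 387–413.

Nelson, D. B. (1996), "Asymptotically optimal smoothing with ARCH models," *Econometrica,* 64, 561–573.

Neto, D., Sardy, S., and Tseng, P. (2009), "$\ell_1$-penalized likelihood smoothing of volatility processes allowing for abrupt changes," working paper.

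Starica, C., and Granger, C. (2005), "Nonstationarities in stock returns," *Review of Economics and Statistics,* 87, 503–522.

Taylor, S. (1986), *Modelling Financial Time Series,* Wiley.

Ziv, J., and Zakai, M. (1969), "Some lower bounds on signal parameter estimation," *IEEE Transactions on Information Theory,* 15, 386–391.
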